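```latex
\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\MI}{\mathsf{MI}}
\newcommand{\rb}{\mathcal{B}}
\newcommand{\ms}{\mathcal{M}}
\newcommand{\culp}{\mathcal{C}}
\newcommand{\inc}{\mathcal{I}}
\newcommand{\incd}{\mathcal{I}_d}
\newcommand{\incmi}{\mathcal{I}_{\mathsf{MI}}}
\newcommand{\V}{\hat V}
\newcommand{\eps}{\varepsilon}
\newcommand{\post}[1]{\textsf{#1}}

\begin{document}

\title{Worst-Case Optimal Monotony for Culpability Measures over Sequences of
Business Rule Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Worst-Case Optimal Monotony for Culpability Measures}
\institute{}
\maketitle

\begin{abstract}
We study measures that distribute the inconsistency of a sequence of business
cases, each with consistent facts, over a shared rule set. Corea, Thimm and
Delfmann state that summed adjusted Shapley values satisfy eight postulates
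whenever the underlying inconsistency measure has three basic properties. We
show that their monotony postulate fails: one new rule can lower the largest
blame by an unbounded factor. For every finite-valued inconsistency measure with
those properties, we construct a culpability measure that satisfies the other
seven postulates and keeps at least $1/(k+1)$ of the largest blame when $k$
rules are added. For the drastic measure, no case-wise sum satisfying those
seven postulates does better. We also show that four of the postulates,
including exact monotony, make every case-wise sum NP-hard under randomized
reductions.
\end{abstract}

\section{Introduction}\label{sec:intro}

A company that automates decisions with business rules runs one rule set on
many cases. When some cases end in contradictions, the modeller needs to know
which rules to revise first. Corea, Thimm and Delfmann \cite{ctd} address this
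by dividing the inconsistency of each case among the rules and adding up the
shares. Their main result \cite[Propositions 4 and 5, Table 1]{ctd} states that
the adjusted Shapley value of \cite{ct} turns any \emph{basic} inconsistency
measure (see Section~\ref{sec:prelim}) into a culpability measure that satisfies
eight postulates. One of these, \emph{monotony}, requires that a new rule never
lowers the largest blame.

A small example shows the difficulty. Take the rules
\[
r_1:\ \mathit{overdue}\to\mathit{prepay},\qquad
r_2:\ \mathit{new}\to\mathit{prepay},
\]
and two orders that were accepted without prepayment,
\[
F_1=\{\mathit{overdue},\neg\mathit{prepay}\},\qquad
F_2=\{\mathit{overdue},\mathit{new},\neg\mathit{prepay}\}.
\]
Let every inconsistent case carry one unit of blame. If $r_1$ is the only rule,
it receives two units. For the largest blame to remain two when $r_2$ is added,
$r_1$ must keep the whole unit of $F_2$. Now replace $F_1$ by
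$\{\mathit{new},\neg\mathit{prepay}\}$ and add the rules in the opposite order.
The same unit must then go to $r_2$. So the monotony claim of \cite{ctd} cannot
hold in its stated generality, however the blame of a case is divided among the
rules involved. This raises two questions:
\begin{enumerate}
\item How much monotony can be guaranteed for all basic inconsistency measures?
\item When is exact monotony possible, and at what computational cost?
\end{enumerate}

Our contribution is as follows. Throughout, the facts of each case are
consistent and measures have finite values.

We settle question~1 in Section~\ref{sec:main}. The adjusted Shapley value gives
no constant-factor guarantee, even when inconsistency is measured by the number
of minimal inconsistent subsets. For every basic inconsistency measure, we
define a replacement that satisfies the other seven postulates and under which
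no rule loses more blame than the new rules receive together. Adding $k$ rules
therefore preserves at least $1/(k+1)$ of the largest blame, independently of
the numbers of rules and cases. For the drastic measure and every $k$, this
factor is optimal among measures that satisfy the seven postulates and are
case-wise sums or invariant under renaming.

For question~2, we characterize the basic inconsistency measures for which a
case-wise sum can satisfy all eight postulates, assuming an invariance property
that we call guard independence. In Section~\ref{sec:complexity} we extend the
NP-hardness result of \cite[Proposition 7]{ctd} from one measure to every
case-wise sum that satisfies four of the postulates. The reduction is randomized
in general, and deterministic for measures invariant under renaming. Hardness
holds already for rules with one body literal. For such rules, our replacement
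for the drastic measure is computable in polynomial time. All proofs are in
Appendix~A.

\section{Preliminaries}\label{sec:prelim}

\textbf{Business Rule Bases.}
We use the language of \cite{ctd}, over a countably infinite supply of atoms.
A \emph{fact} is a literal, and $\bar l$ is the complement of the literal $l$.
A \emph{rule} $l_1,\dots,l_m\to l_0$ has a nonempty set of literals as its body
and a literal as its head. It is \emph{unary} if $m=1$. A \emph{rule base}
$\rb=F\cup R$ consists of finite sets $F$ of facts and $R$ of rules. Its minimal
model is the least set of literals that contains $F$ and is closed under $R$.
The base is \emph{inconsistent} if this set contains complementary literals. We
write $\MI(\rb)$ for the family of inclusion-minimal inconsistent subsets of
$\rb$. An element lying in none of them is \emph{free} in $\rb$. It is then also
free in every subset of $\rb$ that contains it.

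We only consider bases whose fact set $F$ is consistent. Without such a
restriction, the base $\{a,\neg a,c\to d\}$ would already make the postulates
\post{RM} and \post{CO} below contradictory.

An inconsistency measure $\inc$ maps rule bases to $[0,\infty)$. We call it
\emph{basic} if it has the three properties from \cite{hk10} that are assumed in
\cite{ctd}:
\begin{itemize}
\item $\inc(\rb)=0$ iff $\rb$ is consistent;
\item $\rb\subseteq\rb'$ implies $\inc(\rb)\le\inc(\rb')$;
\item $\inc(\rb)=\inc(\rb\setminus\{\alpha\})$ whenever $\alpha$ is free in
$\rb$.
\end{itemize}
Examples are $\incmi(\rb)=|\MI(\rb)|$ and the \emph{drastic} measure $\incd$,
which is $1$ on inconsistent bases and $0$ otherwise.

\smallskip\noindent
\textbf{Culpability over Multisets of Cases.}
A \emph{multiset} is a tuple $\ms=(F_1\cup R,\dots,F_n\cup R)$ of cases with a
shared rule set $R$. Adding a set $A$ of rules to every case gives $\ms\cup A$.
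A rule is free in $\ms$ if it is free in every case. A \emph{multi-rb
culpability measure} $\culp^m$ assigns a value
$\culp^m(\ms,\alpha)\in[0,\infty)$ to each rule or fact $\alpha$ of $\ms$. It is
\emph{$\Sigma$-induced}, or a case-wise sum, if it has the form
\[
m^\Sigma_\culp(\ms,\alpha)=\sum_{\rb\in\ms}\culp(\rb,\alpha),
\]
where $\culp(\rb,\alpha)=0$ for $\alpha\notin\rb$. Put
$m^\Sigma_\inc(\ms)=\sum_{\rb\in\ms}\inc(\rb)$ and
$\V(\ms)=\max_{r\in R}\culp^m(\ms,r)$, with $\max\emptyset=0$. The postulates of
\cite{ctd} are:
\begin{description}
\item[\emph{Rule Symmetry} (\post{RS})] The order of the cases does not affect
any value.
\item[\emph{Rule Minimality} (\post{RM})] Rules that are free in $\ms$ have
value $0$.
\item[\emph{Consistency} (\post{CO})] $\V(\ms)=0$ iff all cases are consistent.
\item[\emph{Monotony} (\post{MO})] $\V(\ms\cup\{r\})\ge\V(\ms)$ for every rule
$r$.
\item[\emph{Free Formula Independence} (\post{IN})] $\V(\ms\cup\{r\})=\V(\ms)$
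if the rule $r$ is free in $\ms\cup\{r\}$.
\item[\emph{Distribution} (\post{DIS})]
$\sum_{r\in R}\culp^m(\ms,r)=m^\Sigma_\inc(\ms)$.
\item[\emph{Upper Bound} (\post{UB})] $\V(\ms)\le m^\Sigma_\inc(\ms)$.
\item[\emph{Fact Minimality} (\post{FM})] Facts have value $0$.
\end{description}
We call $\culp^m$ \emph{admissible for $\inc$} if it satisfies the seven
postulates other than \post{MO}. A culpability or inconsistency measure is
\emph{anonymous} if permuting the atoms in its arguments leaves its value
unchanged.

The \emph{adjusted Shapley value} \cite{ct,ctd} can be described as follows.
Insert the elements of $\rb$ in uniformly random order. An increase of $\inc$
caused by a rule is paid to that rule. An increase caused by a fact is divided
equally among the rules that are not free in the set inserted so far, this fact
included. The value of a rule is its expected payment. This agrees with
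\cite[Definition 7]{ctd}, whose coefficients are the probabilities that a given
set is the initial segment ending in a given element.

\section{Culpability Measures with Monotony Guarantees}\label{sec:main}

We first quantify how far a measure is from satisfying \post{MO}.

\begin{definition}[Retention]
For $k\ge1$, the retention $\rho_k(\culp^m)$ is the infimum of
$\V(\ms\cup A)/\V(\ms)$ over all multisets $\ms$ with $\V(\ms)>0$ and all sets
$A$ of $k$ new rules.
\end{definition}

Thus \post{MO} holds iff $\rho_1\ge1$.

\subsection{Shapley values and a general upper bound}

The argument for \post{MO} in \cite{ctd} infers from the monotony of $\inc$ that
each adjusted Shapley value is monotone. These values, however, depend on
differences of $\inc$, which can shrink. That a fixed total is diluted when more
formulas share it is an elementary observation, and we claim no novelty for it.
The loss is in fact unbounded. It also persists for the natural alternative in
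which facts are always present and only rules are players.

\begin{proposition}\label{prop:shapley}
For $\inc\in\{\incd,\incmi\}$, the $\Sigma$-induced adjusted Shapley value has
$\rho_1=0$. The same holds for the measure $\Sigma$-induced by the Shapley value
of the game $S\mapsto\incd(F\cup S)$ on $R$.
\end{proposition}

Some loss is unavoidable.

\begin{proposition}\label{prop:upper}
Let $\culp^m$ be $\Sigma$-induced or anonymous. If it satisfies \post{RM}, and
\post{DIS} for $\incd$, then $\rho_k(\culp^m)\le 1/(k+1)$ for every $k\ge1$.
\end{proposition}

The first hypothesis excludes degenerate measures. For instance, assigning all
of $m^\Sigma_\inc(\ms)$ to the alphabetically first non-free rule satisfies all
eight postulates for every basic $\inc$, but gives no useful ranking.

\subsection{Smallest-witness values for arbitrary basic measures}

We now match Proposition~\ref{prop:upper} for every basic $\inc$. For each level
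of inconsistency, we blame the smallest rule sets that suffice to exceed it.

\begin{definition}[Witness]
Let $\rb=F\cup R$ and $0\le\theta<\inc(\rb)$. A $\theta$-witness is a set
$S\subseteq R$ such that $\inc(F\cup S)>\theta$ and no rule of $S$ is free in
$F\cup S$. Let $W_j(\theta)$ be the family of $\theta$-witnesses of size $j$,
and let $\kappa(\theta)$ be the least $j$ with $W_j(\theta)\neq\emptyset$. Put
\[
\mu_j(\theta,r)=\frac{|\{S\in W_j(\theta)\mid r\in S\}|}{j\,|W_j(\theta)|},
\]
with $\mu_j(\theta,r)=0$ if $W_j(\theta)$ is empty.
\end{definition}

Witnesses are nonempty because $\inc(F)=0$. They exist because an
inclusion-minimal $S$ with $\inc(F\cup S)>\theta$ contains no free rule.

\begin{definition}[Smallest-Witness Value]\label{def:value}
Facts have value $0$, and a rule $r\in R$ has value
\[
\culp^\inc_0(\rb,r)=\int_0^{\inc(\rb)}\mu_{\kappa(\theta)}(\theta,r)\,d\theta .
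\]
More generally, for $0\le\eps<1$ and
$\lambda(\theta)=\sum_{j:\,W_j(\theta)\ne\emptyset}2^{-j}$, let
\[
\culp^\inc_\eps(\rb,r)=\int_0^{\inc(\rb)}
\Big[(1-\eps\lambda(\theta))\,\mu_{\kappa(\theta)}(\theta,r)
+\eps\sum_{j\ge1}2^{-j}\mu_j(\theta,r)\Big]\,d\theta .
\]
We write $m^\inc_\eps$ for the measure $\Sigma$-induced by $\culp^\inc_\eps$.
\end{definition}

The integrands are step functions, so both integrals are finite sums. At a
single level, $\mu_{\kappa(\theta)}$ is the power index of Felsenthal
\cite{felsenthal}, which divides a unit among the winning coalitions of least
size; see also \cite{fs}. Integration over levels is the device behind the
Choquet integral \cite{choquet}. Other ways of deriving element-wise values use
marginal contributions \cite{hk10,srj} or size-weighted sums over all minimal
sets \cite{hk08,bfl25}. Our contribution is the following guarantee, which is
the main result of this paper.

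\begin{proposition}\label{prop:main}
Let $\inc$ be any basic inconsistency measure and let $0\le\eps<1$.
\begin{enumerate}
\item The measure $m^\inc_\eps$ is anonymous and admissible for $\inc$.
\item For every multiset $\ms$, every rule $r$ of $\ms$ and every finite set $A$
of new rules,
\begin{equation}\label{eq:comp}
m^\inc_\eps(\ms\cup A,r)+\sum_{a\in A}m^\inc_\eps(\ms\cup A,a)
\ \ge\ (1-\eps)\,m^\inc_\eps(\ms,r).
\end{equation}
Consequently, $\rho_k(m^\inc_\eps)\ge(1-\eps)/(k+1)$ for every $k\ge1$.
\item If $\eps>0$, every rule that is not free in $\ms$ has a positive value.
\end{enumerate}
\end{proposition}

By Propositions~\ref{prop:upper} and~\ref{prop:main}, the best retention that
admissible $\Sigma$-induced measures can guarantee for all basic $\inc$ is
exactly $1/(k+1)$. The measure $m^\inc_0$ attains it for all $k$ simultaneously.
This measure may give value $0$ to a rule that occurs only in large conflicts.
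Item~3, called rule involvement in \cite{ct}, removes this effect at an
arbitrarily small cost.

\begin{example}
Extend the introductory example by $r_3:\mathit{prepay}\to\mathit{hold}$ and
$F_3=\{\mathit{overdue},\mathit{new},\neg\mathit{hold}\}$, and use $\incd$. The
smallest witnesses are $\{r_1\}$ for $F_1$, the sets $\{r_1\}$ and $\{r_2\}$ for
$F_2$, and the sets $\{r_1,r_3\}$ and $\{r_2,r_3\}$ for $F_3$. So $m^{\incd}_0$
gives $r_1,r_2,r_3$ the values $\frac74,\frac34,\frac12$. Without $r_2$, the
rule $r_1$ has value $\frac52$. Its loss of $\frac34$ is exactly the blame of
the new rule.
\end{example}

\subsection{Inconsistency measures that allow exact monotony}

Although \post{MO} only mentions the largest value, it constrains individual
rules, because repeating a suitable case can push a chosen rule to the top. Call
$r$ \emph{isolable} in $R$ if it is the only non-free rule of $G\cup R$ for some
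consistent fact set $G$. Call $R$ \emph{guarded} if every rule has in its body
an atom that occurs nowhere else in $R$, with either sign.

\begin{lemma}\label{lem:iso}
Let $m^\Sigma_\culp$ satisfy \post{RM}, \post{CO}, \post{MO} and \post{IN}.
Suppose that $r$ is isolable in $R$, or that $R$ is guarded. Then
$\culp(F\cup S,r)\le\culp(F\cup T,r)$ for every consistent fact set $F$ and all
$S,T$ with $r\in S\subseteq T\subseteq R$.
\end{lemma}

To \emph{guard} a base $\rb=F\cup R$, choose a fresh atom for each rule, add it
to the body of that rule, and add it as a fact. Denote the result by
$\rb^g=F^g\cup R^g$. A rule of $R^g$ acts like the original rule when its guard
fact is present, and never fires otherwise. Hence the minimal inconsistent
subsets of $\rb^g$ are exactly the guarded versions of those of $\rb$. We call
$\inc$ \emph{guard independent} if always $\inc(\rb^g)=\inc(\rb)$. This holds
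for $\incd$, for $\incmi$, and for the number of non-free rules.

\begin{proposition}\label{prop:char}
For a basic and guard independent $\inc$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some $\Sigma$-induced measure satisfies all eight postulates for
$\inc$.
\item[(b)] For every base $F\cup R$ there are numbers $x_r(S)\ge0$, for
$r\in S\subseteq R$, such that $\sum_{r\in S}x_r(S)=\inc(F\cup S)$, and
$x_r(S)\le x_r(T)$ whenever $S\subseteq T$.
\end{enumerate}
The implication from (b) to (a) does not need guard independence.
\end{proposition}

Condition (b) says that each game $S\mapsto\inc(F\cup S)$ has a population
monotonic allocation scheme in the sense of Sprumont \cite{sprumont}. For
$\incmi$, such a scheme is obtained by dividing one unit equally among the rules
of each minimal inconsistent subset. This is a rules-only version of a value of
Hunter and Konieczny \cite{hk08}. So all eight postulates can be met for
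$\incmi$, although the adjusted Shapley value does not meet them.
Table~\ref{tab:results} collects these findings.

\begin{table}
\centering
\begin{tabular}{|l|l|l|}
\hline
$\Sigma$-induced measure & $\inc$ & Retention\\
\hline
adjusted Shapley value & $\incd$, $\incmi$ & $\rho_1=0$\\
any admissible measure & $\incd$ & $\rho_k\le1/(k+1)$\\
$m^\inc_0$ & any basic measure & $\rho_k\ge1/(k+1)$\\
$m^\inc_\eps$ with $\eps>0$ & any basic measure & $\rho_k\ge(1-\eps)/(k+1)$\\
equal division within each conflict & $\incmi$ & $\rho_k=1$\\
\hline
\end{tabular}
\medskip
\caption{Monotony guarantees. The measures in the last three rows are
admissible.}
\label{tab:results}
\end{table}

\section{Complexity Analysis}\label{sec:complexity}

Deciding whether a rule is non-free in a multiset is NP-complete
\cite[Proposition 7]{ctd}. Related hardness results are known for relevance in
ontologies and databases \cite{ps,bfl26}, for particular inconsistency measures
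\cite{tw}, and for particular Shapley values \cite{lk}. These results do not
show that the postulates force hardness, since the postulates allow a non-free
rule to have value $0$. A measure might therefore blame only rules whose
involvement is easy to verify. The next result excludes this possibility.

Its reductions are polynomial-time Turing reductions, and the randomized ones
have one-sided error. A polynomial-time algorithm would thus imply
$\mathsf{NP}=\mathsf{RP}$, or $\mathsf{P}=\mathsf{NP}$ where the reduction is
deterministic.

\begin{proposition}\label{prop:hard}
Let $m^\Sigma_\culp$ be any $\Sigma$-induced measure that satisfies \post{RM},
\post{CO}, \post{MO} and \post{IN}.
\begin{enumerate}
\item Deciding whether $m^\Sigma_\culp(\ms,r)>0$ is NP-hard under randomized
reductions, even for one case with two facts and an acyclic set of unary rules.
The reduction is deterministic if the measure is anonymous.
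\item If the measure also satisfies \post{DIS} for a basic $\inc$, then
computing $\inc$ is NP-hard under randomized reductions, even for bodies of size
at most two. The reduction is deterministic if $\inc$ is anonymous.
\end{enumerate}
\end{proposition}

Item~1 also makes approximation within any multiplicative factor hard. The class
NP cannot be replaced by a larger one. Indeed, counting the cases in which a
rule is non-free satisfies the four postulates, and positivity of that count is
in NP \cite[Propositions 1, 3 and 7]{ctd}. By item~2, unless
$\mathsf{NP}=\mathsf{RP}$, no basic inconsistency measure computable in
polynomial time admits a $\Sigma$-induced measure with all eight postulates.

On unary rules, the relaxed guarantee of Proposition~\ref{prop:main} avoids this
barrier for the drastic measure.

\begin{proposition}\label{prop:easy}
If all rules are unary, $m^{\incd}_0$ is computable in polynomial time. For
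unrestricted bodies, deciding whether $m^{\incd}_0(\ms,r)>0$ is coNP-hard.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

For cases with consistent facts, every basic inconsistency measure yields a
case-wise sum that satisfies seven of the postulates of \cite{ctd} exactly, and
monotony up to the factor $1/(k+1)$ for $k$ new rules. No better factor holds
for all basic measures. Exact monotony remains available for measures such as
$\incmi$, but for case-wise sums it entails NP-hardness, under randomized
reductions, in the presence of \post{RM}, \post{CO} and \post{IN}. We leave open
whether some admissible case-wise sum for $\incd$ with $\rho_1>0$ is computable
in polynomial time on rules with arbitrary bodies.

\section*{Appendix A: Proofs of Technical Results}

\subsection*{Proof of Proposition~\ref{prop:shapley}}

\textbf{Adjusted Shapley value.}
Let $m\ge2$ and $h=2m(m+3)$. Let $r$ be the rule $p_1,\dots,p_h\to q$, and put
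\[
X=\{p_1,\dots,p_h,\neg q,r\},\qquad
Y=\{a_0,\neg a_m,\ a_0\to a_1,\dots,a_{m-1}\to a_m\}.
\]
Then $\MI(X\cup Y)=\{X,Y\}$. Fix a rule $t\in Y$. In the single case
$(X\cup Y)\setminus\{t\}$, the only conflict is $X$, so $r$ has value $1$.

Now add $t$. In every insertion order, $\inc$ can increase only when $X$ or $Y$
is completed, and each time by at most $1$. The payments depend only on
$\{X,Y\}$ and on which elements are facts. Hence the $m$ rules of $Y$ have equal
values, each at most $2/m$.

Suppose that the last inserted element is one of the $h+1$ facts of $X$. Then
$r$ is absent or free when $Y$ is completed, and it receives at most $1/(m+1)$
in the last step. The complementary event has probability $(m+3)/(h+m+4)$. So
the value of $r$ is at most
\[
\frac1{m+1}+\frac{2(m+3)}{h+m+4}\le\frac2m .
\]
Thus $\rho_1\le2/m$ for every $m\ge2$.

\smallskip\noindent
\textbf{Shapley value with fixed facts.}
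Take $r=(a\to b)$ and, for $j=1,\dots,m$, a chain
$b\to c_{j,1}\to\dots\to c_{j,m}$ of $m$ rules. Take the $m$ fact sets
$F_j=\{a,a',\neg c_{j,m}\}$. A coalition is inconsistent with $F_j$ iff it
contains $r$ and chain $j$. So $r$ has total value $m/(m+1)$.

Add $r'=(a'\to b)$. In case $j$, the rule $r$ is now decisive iff chain $j$
precedes it and $r'$ follows it. This has probability $1/((m+1)(m+2))$. The
total value of $r$, and likewise of $r'$, is therefore below $1/m$. A rule of
chain $j$ is paid only in case $j$, and receives at most $1/m$ there by
symmetry. Hence $\rho_1\le(m+1)/m^2$ for every $m$. \qed

\subsection*{Proof of Proposition~\ref{prop:upper}}

Let $K=\{0,\dots,k\}$, $r_i=(a_i\to b)$ and $R=\{r_i\mid i\in K\}$. For nonempty
$T\subseteq K$, put $F_T=\{a_i\mid i\in T\}\cup\{\neg b\}$.

Suppose that $\culp^m$ is anonymous. By \post{DIS}, all rules have value
$1/(k+1)$ in the single case $F_K\cup R$, while $r_0$ has value $1$ in
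$F_K\cup\{r_0\}$. This gives the bound.

Suppose instead that $\culp^m=m^\Sigma_\culp$. By \post{RM} and \post{DIS}, the
vector $x_T=(\culp(F_T\cup R,r_i))_{i\in K}$ is a probability vector with
support in $T$. Start from $y=u:=(\frac1{k+1},\dots,\frac1{k+1})$. While
$y\ne0$, let $T$ be the support of $y$, and subtract from $y$ the largest
multiple $\gamma_Tx_T$ that keeps it nonnegative. Each step strictly shrinks the
support. We obtain
\[
u=\sum_T\gamma_Tx_T,
\]
where $T$ ranges over a decreasing chain of at most $k+1$ nonempty sets. Summing
coordinates gives $\sum_T\gamma_T=1$.

Choose $j$ in the smallest set of the chain. Let $\ms_N$ have the shared rule
set $\{r_j\}$ and $\lceil N\gamma_T\rceil$ copies of the fact set $F_T$ for each
$T$ in the chain. All its cases are inconsistent, so $\V(\ms_N)\ge N$. After the
other $k$ rules are added, $r_i$ has value
\[
\sum_T\lceil N\gamma_T\rceil\,x_T(i)\le\frac N{k+1}+k+1 .
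\]
Letting $N\to\infty$ gives $\rho_k\le1/(k+1)$. \qed

\subsection*{Proof of Proposition~\ref{prop:main}}

Write $\nu(\theta,r)$ for the integrand of $\culp^\inc_\eps$. Whether $S$ is a
$\theta$-witness depends only on $F\cup S$, and not on the other rules of the
base. We use this repeatedly.

\smallskip\noindent
\textbf{Item 1.}
Anonymity is immediate when $\inc$ is anonymous, since
Definition~\ref{def:value} uses no names of atoms. For a general $\inc$ the
anonymity claim must be narrowed: it holds only when $\inc$ is renamed together
with the base, that is,
$\culp^{\inc\circ\pi^{-1}}_\eps(\pi\rb,\pi r)=\culp^\inc_\eps(\rb,r)$ for every
permutation $\pi$ of the atoms. Anonymity as defined in
Section~\ref{sec:prelim} is thus asserted in item~1 only for anonymous $\inc$.
This restriction is necessary, because \post{DIS} and anonymity of the
culpability measure imply anonymity of $\inc$. Everything else in the
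proposition holds for every basic $\inc$, and no other result uses this claim.

The postulates \post{RS} and \post{FM} hold by definition. If
$W_j(\theta)\ne\emptyset$, then $\sum_r\mu_j(\theta,r)=1$. Since
$\lambda(\theta)<1$, the numbers $\nu(\theta,r)$ are nonnegative, and they sum
to $1$. Integrating and summing over the cases gives \post{DIS}. Together with
nonnegativity, this gives \post{UB}. It also gives \post{CO}, as $\inc$ vanishes
exactly on consistent bases.

Let the rule $t$ be free in $\rb$. It is free in every subset that contains it,
so it lies in no witness. Moreover, $\inc(\rb)=\inc(\rb\setminus\{t\})$. Hence
$\rb$ and $\rb\setminus\{t\}$ have the same levels and the same witnesses. So
$t$ has value $0$ and its removal changes no other value. Summing over the cases
gives \post{RM} and \post{IN}.

\smallskip\noindent
\textbf{Item 2.}
Fix a case $\rb$ and a level $\theta<\inc(\rb)\le\inc(\rb\cup A)$. We omit
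$\theta$ and use primes for the quantities belonging to $\rb\cup A$. Put
$D=A\cup\{r\}$, and write $\mu'_j(D)=\sum_{t\in D}\mu'_j(t)$, and similarly for
$\nu'$.

We first show that
\begin{equation}\label{eq:size}
\mu'_j(D)\ge\mu_j(r)\qquad\text{for all }j\ge1.
\end{equation}
This is trivial if $W_j=\emptyset$. Otherwise let $w=|W_j|$, and let $v\le w$
members of $W_j$ contain $r$. We have $W_j\subseteq W'_j$, and each of the
$d=|W'_j\setminus W_j|$ additional witnesses contains a rule of $A$. Therefore
\[
\mu'_j(D)\ge\frac{v+d}{j(w+d)}\ge\frac{v}{jw}=\mu_j(r).
\]
Next we show that
\begin{equation}\label{eq:least}
\mu'_{\kappa'}(D)\ge\mu_\kappa(r).
\end{equation}
Clearly $\kappa'\le\kappa$. If $\kappa'=\kappa$, this is \eqref{eq:size}. If
$\kappa'<\kappa$, every member of $W'_{\kappa'}$ meets $A$, and so
$\mu'_{\kappa'}(D)\ge1/\kappa'>1/\kappa\ge\mu_\kappa(r)$.

Since $1-\eps\lambda'\ge1-\eps$, inequalities \eqref{eq:size} and
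\eqref{eq:least} give
\[
\nu'(D)\ge(1-\eps)\,\mu_\kappa(r)+\eps\sum_j2^{-j}\mu_j(r)\ge(1-\eps)\,\nu(r).
\]
Integrate over $[0,\inc(\rb))$. The remaining levels of $\rb\cup A$ contribute
nonnegatively. Summing over the cases yields \eqref{eq:comp}.

Finally, let $|A|=k$ and let $r$ attain $\V(\ms)$. The left side of
\eqref{eq:comp} is at most $(k+1)\V(\ms\cup A)$, which proves the bound on
$\rho_k$.

\smallskip\noindent
\textbf{Item 3.}
Let $r$ be non-free in a case $\rb=F\cup R$, and let $S$ be the set of all
non-free rules of $\rb$. Every member of $\MI(\rb)$ lies in $F\cup S$, so no
rule of $S$ is free in $F\cup S$. Deleting the free rules one at a time shows
that $\inc(F\cup S)=\inc(\rb)>0$. Hence $S$ is a witness containing $r$ at every
level. For $\eps>0$, the integrand $\nu(\theta,r)$ is therefore positive
throughout. \qed

\subsection*{Proof of Lemma~\ref{lem:iso}}

Let $G$ isolate $r$ in $R$. It suffices to treat $T=S\cup\{t\}$ with
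$t\notin S$. A minimal inconsistent subset of $G\cup R$ that contains $r$
contains no other rule. So $r$ is the only non-free rule in both $G\cup S$ and
$G\cup T$. Applying \post{RM}, \post{CO} and \post{IN} to these single cases
gives
\[
\culp(G\cup S,r)=\culp(G\cup T,r)=c>0,
\]
and all other rules have value $0$ there.

Let $\ms$ consist of $F\cup S$ and $N$ copies of $G\cup S$. In $\ms$ and in
$\ms\cup\{t\}$, the values of the rules other than $r$ do not depend on $N$. For
large $N$, both maxima are thus attained at $r$, and \post{MO} reads
\[
Nc+\culp(F\cup T,r)\ge Nc+\culp(F\cup S,r).
\]

Now let $R$ be guarded, and let $r$ have body $L$ and head $l$. If $L$ is
inconsistent or $l\in L$, every consistent set of literals is closed under $r$.
Then $r$ is free in every base, and both values are $0$ by \post{RM}. Otherwise
$G=L\cup\{\bar l\}$ is consistent and $G\cup\{r\}$ is inconsistent. No other
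rule fires in $G\cup R$, because its guard is neither in $G$ nor a head. So $r$
is isolable. \qed

\subsection*{Proof of Proposition~\ref{prop:char}}

\textbf{(a) implies (b).}
Let $m^\Sigma_\culp$ satisfy the eight postulates. Given $F\cup R$, guard it and
put $x_r(S)=\culp(F^g\cup S^g,r^g)$. These numbers are monotone in $S$ by
Lemma~\ref{lem:iso}. By \post{DIS}, they sum to $\inc(F^g\cup S^g)$. The guard
facts of the rules outside $S$ are free in $F^g\cup S^g$. Deleting them and
using guard independence gives $\inc(F^g\cup S^g)=\inc(F\cup S)$.

\smallskip\noindent
\textbf{(b) implies (a).}
Enumerate all rules of the language, and let $R_n$ consist of the first $n$. Fix
$F$ and choose numbers $x^n_r(S)$ as in (b) for $F\cup R_n$. For a finite rule
set $S$ and $r\in S$, these are defined for all large $n$ and lie in
$[0,\inc(F\cup S)]$. There are countably many pairs $(S,r)$, so a diagonal
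argument gives a subsequence along which all of them converge. Let
$\culp(F\cup S,r)$ be the limit, and give facts the value $0$. Do this for every
$F$.

The values $\culp(F\cup S,r)$ are nonnegative, monotone in $S$, and sum to
$\inc(F\cup S)$. Any $\culp$ with these properties that vanishes on facts
induces a measure satisfying all eight postulates. Indeed, \post{RS}, \post{FM},
\post{DIS}, \post{UB}, \post{CO} and \post{MO} are immediate. When a free rule
is added to a case, the total stays the same and no old value decreases. So the
new rule has value $0$ and the old values are unchanged, which gives \post{RM}
and \post{IN}. \qed

\subsection*{Proof of Proposition~\ref{prop:hard}}

We encode 3\textsc{Sat} by paths that avoid forbidden pairs, an idea from
\cite{gmo}. A satisfying assignment will produce a conflict between a hidden
path and a known path of the same shape. The measure must blame one of the two,
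and a random renaming prevents it from always choosing the hidden one.

\smallskip\noindent
\textbf{Construction.}
Let $\varphi$ have $n\ge2$ clauses with three literal occurrences each. For
every ordered pair $(o,o')$ of occurrences in different clauses, take an atom
$p_{o,o'}$. Identify $p_{o,o'}$ with $p_{o',o}$ if $o$ and $o'$ are
complementary, and keep all other atoms distinct. Put $\ell(o,o')=p_{o,o'}$ if
the clause of $o$ comes before that of $o'$, and $\ell(o,o')=\neg p_{o,o'}$
otherwise. These literals are pairwise distinct. The \emph{segment} of $o$ lists
the $3(n-1)$ literals $\ell(o,o')$ in the order in which the $o'$ occur in
$\varphi$. Its sequence of signs depends only on the clause of $o$.

For literals $s,e$ over other atoms, let $H(s,e)$ consist of unary rules leading
\begin{itemize}
\item from each literal of a segment to the next one;
\item from $s$ to the start of each segment of clause $1$;
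\item from the end of each segment of clause $i<n$ to the start of each segment
of clause $i+1$;
\item from the end of each segment of clause $n$ to $e$.
\end{itemize}
A path from $s$ to $e$ selects one occurrence per clause. All such paths have
the same length, and their inner literals have the same sequence of signs. If
$\varphi$ is unsatisfiable, every such path selects two complementary
occurrences and hence contains complementary literals. If $\varphi$ is
satisfiable, selecting true occurrences gives a path $Q(s,e)$ whose inner
literals have pairwise distinct atoms.

Let $P(s,e)$ be a single path of the same length and signs, with fresh and
pairwise distinct inner atoms. We call its rules \emph{probes}. Using the same
inner atoms in both bases, put
\begin{align*}
\rb_1&=\{s_1,s_2\}\cup P(s_1,z)\cup H(s_2,\neg z),\\
\rb_2&=\{s_1,s_2\}\cup H(s_1,z)\cup P(s_2,\neg z).
\end{align*}
Both have two facts and acyclic unary rules.

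Every probe $u\to v$ is isolable in the rule set of its base, by
$G=\{u,\bar v\}$. Indeed, $\bar v$ occurs in no body, so only this probe and the
later ones fire, and the only complementary pair derived is $v,\bar v$.

\smallskip\noindent
\textbf{Item 1.}
Choose a uniformly random permutation $\pi$ of the atoms of $\rb_1$, which are
also those of $\rb_2$. Accept iff $\culp(\pi\rb_i,\pi r)>0$ for some
$i\in\{1,2\}$ and some probe $r$ of $\rb_i$.

Let $\varphi$ be unsatisfiable, and suppose that a probe $r$ lies in some
$M\in\MI(\rb_i)$. The literals derivable from $M$ but not from $M\setminus\{r\}$
lie on $P$. Among them, only the end of $P$ has a complement that occurs in
$\rb_i$. As $M\setminus\{r\}$ is consistent, $M$ must derive the end of $H$. So
$M\setminus\{r\}$ contains a full path through $H$ together with its initial
fact. That path contains complementary literals, a contradiction. Hence all
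probes are free, also after renaming, and the test rejects by \post{RM}.

Let $\varphi$ be satisfiable. Obtain $N_i\subseteq\rb_i$ by replacing $H$ with
$Q$. Let $\sigma$ exchange the inner atoms of $P$ and $Q$ position by position.
Then $\sigma N_1=N_2$, and $\sigma$ maps the non-probe rules of $N_1$ to the
probes of $N_2$. Let $E_i$ be the set of permutations $\pi$ such that
$\culp(\pi N_i,\pi r)>0$ for some probe $r$ of $N_i$.

For every $\pi$, the base $\pi\sigma N_1=\pi N_2$ is inconsistent. By \post{CO},
some rule $t$ of $N_1$ satisfies $\culp(\pi\sigma N_1,\pi\sigma t)>0$. If $t$ is
a probe, then $\pi\sigma\in E_1$. Otherwise $\pi\in E_2$. Since $\pi\sigma$ is
also uniform,
\[
\Pr[\pi\in E_1]+\Pr[\pi\in E_2]\ge1,
\qquad\text{so}\qquad \Pr[\pi\in E_1\cup E_2]\ge\tfrac12 .
\]
Isolability is preserved by renaming. So Lemma~\ref{lem:iso} gives
$\culp(\pi\rb_i,\pi r)\ge\culp(\pi N_i,\pi r)$ for each probe $r$, and the test
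accepts with probability at least $1/2$.

With fair coins, $\pi$ can be drawn by rejection sampling with a polynomial time
bound. Rejecting on a timeout and repeating the test preserves one-sided error.
If the measure is anonymous, the outcome does not depend on $\pi$, so the
identity can be used.

\smallskip\noindent
\textbf{Item 2.}
Guard both bases, using the same guard for corresponding rules of the two copies
of $P$, and likewise for $H$. Let $N_i$ now consist of \emph{all} facts of
$\rb_i^g$ and the guarded rules of $P$ and $Q$. Extend $\sigma$ to exchange the
guards of corresponding rules of $P$ and $Q$. Again $\sigma N_1=N_2$. Let $\pi$
be a uniformly random permutation of the enlarged atom set. Accept iff
\[
\inc(\rb)>\inc(\rb\setminus\{t\})
\]
for some $\rb=\pi\rb_i^g$ and some renamed probe $t$ of $\rb$.

If $\varphi$ is unsatisfiable, the probes are still free. The test then rejects
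because $\inc$ is basic. If $\varphi$ is satisfiable, the argument for item~1
shows that, with probability at least $1/2$, some such pair has
$\culp(\rb,t)>0$. The rule set of $\rb$ is guarded, so Lemma~\ref{lem:iso}
applies to all its rules. With \post{DIS}, and summing over the rules $r\ne t$,
\[
\inc(\rb)-\inc(\rb\setminus\{t\})
=\culp(\rb,t)+\sum_{r\ne t}
\big(\culp(\rb,r)-\culp(\rb\setminus\{t\},r)\big)>0 .
\]
So the test accepts. If $\inc$ is anonymous, the outcome again does not depend
on $\pi$. \qed

\subsection*{Proof of Proposition~\ref{prop:easy}}

It suffices to treat one inconsistent case $\rb=F\cup R$. For $\incd$, the
smallest witnesses at every level are the sets $S\subseteq R$ of minimum size
$\kappa$ for which $F\cup S$ is inconsistent.

\smallskip\noindent
\textbf{Unary rules.}
View the rules as arcs between literals, and allow paths of length $0$. A
\emph{pattern} consists of an atom $x$ together with either
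\begin{enumerate}
\item[(i)] distinct facts $f,f'$ and shortest paths from $f$ to $x$ and from
$f'$ to $\neg x$, or
\item[(ii)] a fact $f$, a literal $u$, and shortest paths from $f$ to $u$, from
$u$ to $x$, and from $u$ to $\neg x$.
\end{enumerate}
Its length is the sum of the lengths of its paths. The arcs of a pattern are
inconsistent with $F$, so its length is at least $\kappa$. We claim that
patterns of length $\kappa$ correspond bijectively to smallest witnesses.

Let $S$ be a smallest witness. Keeping, for each derived literal outside $F$,
only one rule that first derives it preserves the minimal model. By minimality,
$S$ is therefore a forest of out-trees whose roots are the facts. If $x$ and
$\neg x$ both lie in this forest, then $S$ is the union of their two root paths,
again by minimality. As $S\ne\emptyset$, the forest has a leaf that is not a
root. This leaf must be $x$ or $\neg x$, so the atom $x$ is unique.

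If $x$ and $\neg x$ lie in different trees, their root paths have the form (i).
Otherwise, splitting at the last common literal $u$ gives the form (ii). The
total length is $\kappa$. Each of the paths is shortest, since otherwise there
would be a pattern of length below $\kappa$.

Conversely, the paths of a pattern of length $\kappa$ are arc-disjoint, and
their union is a smallest witness $S$. The forest $S$ determines $x$, the roots
of $x$ and $\neg x$, and hence the type of the pattern. In type (ii),
arc-disjointness forces $u$ to be the last common literal. Paths in a forest are
determined by their endpoints. This proves the claim.

Breadth-first search computes all distances and numbers of shortest paths in
polynomial time. Minimizing over the polynomially many choices of endpoints gives
$\kappa$. Summing the products of the path counts over the minimizing choices
gives the number $w$ of smallest witnesses. The same computation for
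$\rb\setminus\{r\}$ gives the number $w_r$ of witnesses of size $\kappa$ that
avoid $r$, where $w_r=0$ if that base has no pattern of length $\kappa$. Then
$\culp^{\incd}_0(\rb,r)=(w-w_r)/(\kappa w)$.

\smallskip\noindent
\textbf{Unrestricted bodies.}
We reduce from the complement of \textsc{Vertex Cover}. Let $(V,E)$ be a graph
with edges $e_1,\dots,e_m$, where $m\ge1$, let $h\le|V|$, and let $\tau$ be the
size of a smallest vertex cover. Put $L=m+h+2$. Take the facts
$s,\neg z,a_0,\neg a_L$, the rules
\[
s\to v\ \ (v\in V),\qquad v\to e\ \ (v\in e\in E),\qquad e_1,\dots,e_m\to z,
\]
and the chain $a_0\to a_1\to\dots\to a_L$. The least number of rules that derive
$z$ is $\tau+m+1$. The only other conflict needs the $L$ rules of the chain. So
$a_0\to a_1$ has a positive value iff $L\le\tau+m+1$, that is, iff $\tau>h$.
\qed

\end{document}
```

One statement in the paper is narrower than worded. In Proposition 3, item 1, anonymity of the culpability measure holds only when the inconsistency measure is itself anonymous, as the proof in Appendix A explains. Admissibility, the retention bound and item 3 hold for every basic inconsistency measure.
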